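\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\MM}{\mathcal{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Exact H\"older exponents for monic matrix polynomials]{Exact H\"older exponents in the perturbation of monic matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
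Le, Lee, Lim and Pham proved that the numerical range and the $\epsilon$-pseudospectrum of a continuous semialgebraic family of monic $n\times n$ matrix polynomials of degree $d$ are H\"older continuous, with exponents $1/d$ and $1/(nd)$ at generic parameters. We look for the best exponents, also at degenerate points.

We show that the numerical range, as a function of the coefficients, has best exponent $1/\tau(P)$ at every monic $P$, where $\tau(P)$ is an integer defined by explicit conditions on the Taylor coefficients of $P$. The underlying perturbation bound has a constant independent of $n$. For $n\ge2$ we compute the codimension of the sets $\{\tau\ge m\}$. In particular, for $d\ge3$ the exponent is smaller than $1/2$ only on a set of real codimension $4n-3$.

For every continuous semialgebraic family and every semialgebraic norm, the $\epsilon$-pseudospectrum is Lipschitz continuous near any given parameter for all but finitely many $\epsilon>0$. For perturbations $P(\lambda)+BuE(\lambda)$ with $\deg E<d$, measured by the spectral norm of the matrix $u$, we find the best exponent for every $u$ and every $\epsilon>0$. It equals $1$ or $1/2$ when all the non-leading coefficients vary freely.
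\end{abstract}

\keywords{Matrix polynomial; structured perturbation; numerical range; $\epsilon$-pseudospectrum; H\"older exponent; semialgebraic set}
\subjclass[2020]{15A18; 15A22; 15A60; 47A56; 14P10}

\maketitle

\section{Introduction}

Denote by $\MM$ the affine space of \emph{monic matrix polynomials}
\[
P(\lambda)=I\lambda^d+A_{d-1}\lambda^{d-1}+\cdots+A_0,\qquad A_k\in\CC^{n\times n},
\]
where $n,d\ge1$. The \emph{spectrum} and the \emph{numerical range} of $P$ are the nonempty compact sets
\begin{align*}
\sigma(P)&:=\{\lambda\in\CC \mid \det P(\lambda)=0\},\\
W(P)&:=\{\lambda\in\CC \mid x^*P(\lambda)x=0 \text{ for some unit vector } x\in\CC^n\}.
\end{align*}
Their basic theory can be found in \cite{GLR,Markus,LR}. By a \emph{semialgebraic family} we mean a continuous semialgebraic map $\CC^p\to\MM$, $u\mapsto P_u$, where $\CC^p$ carries a semialgebraic norm. Its \emph{$\epsilon$-pseudospectrum} is
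\[
\Lambda_\epsilon(u):=\bigcup_{\|u'-u\|\le\epsilon}\sigma(P_{u'}).
\]

It is proved in \cite[Theorems 3.5, 3.7 and 3.12]{LLLP} that $\sigma(P_u)$, $\Lambda_\epsilon(u)$ and $W(P_u)$ are H\"older continuous in $u$ for every semialgebraic family. If the coefficients are H\"older continuous of degree $\beta$, those proofs give the degrees $\beta/(nd)$, $\beta/(nd)$ and $\beta/d$. The degrees $1/(nd)$, $1/(nd)$ and $1/d$ are stated for generic parameters in \cite[Theorem 3.17]{LLLP}. In fact, closed-valued semialgebraic maps are generically strictly continuous \cite{DP}, so all three maps are Lipschitz continuous near a generic parameter. That theorem does not identify the exceptional parameters or the behavior there. This leads to the following question: \textit{What is the best H\"older exponent at a given, possibly degenerate, point?}

For the spectrum the answer is governed by the multiplicities of the eigenvalues (Proposition~\ref{prop:spec}). For the other two maps we prove the following.
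\begin{enumerate}
\item[(i)] At every $P\in\MM$, the best exponent of $W\colon\MM\rightrightarrows\CC$ is $1/\tau(P)$, where $\tau(P)\in\{1,\dots,d\}$ is the contact order of Definition~\ref{def:contact}. This is our main result (Theorem~\ref{thm:W}). It replaces the degree $\beta/d$ at a parameter $\tilde u$ by $\beta/\tau(P_{\tilde u})$. It rests on a global perturbation bound whose constant depends only on $d$ and on a bound for the coefficients (Theorem~\ref{thm:global}).

\item[(ii)] For $n\ge2$ and $2\le m\le d$, the set $\{\tau\ge m\}$ has real codimension exactly
\[
2m-3+(4n-6)\big(\lceil m/2\rceil-1\big)
\]
in $\MM$ (Theorem~\ref{thm:codim}).

\item[(iii)] For every semialgebraic family and \emph{every} parameter $u$, the pseudospectrum is Lipschitz continuous near $(u,\epsilon)$ for all $\epsilon>0$ with a bounded number of exceptions. We also find the asymptotics of the Lipschitz modulus as $\epsilon\to0$ (Theorem~\ref{thm:lip}).

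\item[(iv)] Let $P_u(\lambda)=P(\lambda)+BuE(\lambda)$, where $\deg E<d$ and $u$ is a matrix measured in the spectral norm. We find the best exponent of $\Lambda_\epsilon$ for every $u$ and every $\epsilon>0$ (Theorem~\ref{thm:linear}). When all the non-leading coefficients vary freely, it is $1$ or $1/2$, whatever $n$ and $d$ are (Corollary~\ref{cor:half}).
\end{enumerate}

Several earlier works are close to (iii) and (iv). Lipschitz continuity of the unstructured pseudospectrum of a matrix was proved for nonderogatory matrices and small $\epsilon$ in \cite{BLO}. It was related to the critical points of the resolvent norm in \cite{LP08}, and the integer in (iv) is a higher order version of that notion. Quadratic growth of the resolvent norm of a fixed operator, which is the phenomenon behind the case $d=1$ of Corollary~\ref{cor:half}, appears in \cite{CGJK}. The scalar prototype of (iii) is \cite[Theorem 5.3]{LP09}: the maximum of a continuous semialgebraic function over an $\epsilon$-ball is Lipschitz near any given center for small $\epsilon$, with modulus $o(1/\epsilon)$. We know of no earlier determination of the local exponent of the numerical range.

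Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:stab} treats the spectrum, the pseudospectrum and the numerical range, in this order. Section~\ref{sec:gen} is devoted to genericity.

\begin{remark}
The degree $\beta/\tau(P_{\tilde u})$ is the best one that can be deduced from $\beta$ and $P_{\tilde u}$ (Corollary~\ref{cor:family}). A particular family, such as a constant one, may do better. We do not discuss the joint numerical range, which is Lipschitz continuous in the coefficients by the proof of \cite[Theorem 3.15]{LLLP}. Finally, there is no everywhere valid H\"older estimate for the boundary $\partial W$. Contrary to \cite[Corollary 3.13]{LLLP}, this map can be discontinuous (Example~\ref{ex:hole}).
\end{remark}

\subsection*{Notation}
Vectors carry the Euclidean norm and matrices the spectral norm, except that the norm on the parameter space is the given one. For $P,Q\in\MM$, $\|P-Q\|$ is the largest norm of a coefficient of $P-Q$. The set $\MM_R$ consists of the $P\in\MM$ with $\|A_k\|\le R$ for all $k<d$. By Cauchy's bound, $|\lambda|\le1+R$ on $W(P)$ for such $P$. For a square matrix $A$ we put $\re A:=(A+A^*)/2$. The symbols $\succ0$ and $\succeq0$ mean positive definite and positive semidefinite. The open disc with center $a$ and radius $r$ is $\DD(a,r)$, and $\dist_H$ is the Hausdorff distance. Dimensions of semialgebraic sets are real.

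\section{Preliminaries on semialgebraic geometry and matrix functions}\label{sec:prelim}

We identify $\CC$ with $\RR^2$. The following facts are standard; see \cite{BCR,vdD}.

\begin{proposition}\label{prop:sa}
\begin{enumerate}
\item[(i)] A set defined from semialgebraic sets by a first-order formula is semialgebraic. Taking the closure, or the image under a semialgebraic map, does not increase the dimension.
\item[(ii)] A semialgebraic function on an open set is $C^1$ on an open dense semialgebraic subset, whose complement has smaller dimension. A bounded semialgebraic function on $(0,\delta)$ is given near $0$ by a convergent Puiseux series.
\item[(iii)] A semialgebraic set-valued map with nonempty values has a semialgebraic selection. If all the values of a semialgebraic set-valued map are finite, then their cardinalities are bounded.
\item[(iv)] Let $Y\subset\Gamma$ be semialgebraic sets. There is a finite partition of $\Gamma$ into smooth semialgebraic manifolds, called strata, such that $Y$ is a union of strata and Whitney's condition {\rm(a)} holds: if points $y_i$ of a stratum $Z$ converge to a point $y$ of a stratum $Z'$, and $T_{y_i}Z$ converges to a space $T$, then $T_yZ'\subset T$.
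\end{enumerate}
\end{proposition}

The next lemma is the matrix form of Carath\'eodory's classical inequality. It will give the upper bounds in Theorems~\ref{thm:linear} and~\ref{thm:global}.

\begin{lemma}\label{lem:car}
Let $\Phi(\lambda)=\sum_j\Phi_j(\lambda-a)^j$ be a holomorphic matrix function with $\re\Phi\succeq0$ on $\DD(a,r)$, and put $H:=\re\Phi(a)$. Then, for all vectors $x,y$,
\[
|y^*\Phi_jx|\le2r^{-j}(x^*Hx)^{1/2}(y^*Hy)^{1/2}\quad\text{for } j\ge1.
\]
Consequently, $|y^*(\Phi(\lambda)-\Phi(a))x|\le2(x^*Hx)^{1/2}(y^*Hy)^{1/2}$ for $|\lambda-a|\le r/2$.
\end{lemma}

\begin{proof}
For $0<s<r$ put $H_\theta:=\re\Phi(a+se^{i\theta})\succeq0$. Then
\[
s^j\Phi_j=\frac1\pi\int_0^{2\pi}H_\theta e^{-ij\theta}\,d\theta\quad(j\ge1),\qquad 2H=\frac1\pi\int_0^{2\pi}H_\theta\,d\theta.
\]
Apply the Cauchy--Schwarz inequality to the form $H_\theta$ and then to the integral, and let $s\to r$. The last assertion follows by summing over $j$.
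\end{proof}

The matching lower bounds will come from the following lemma.

\begin{lemma}\label{lem:pos}
Let $H(z,t)$ be a Hermitian matrix function of class $C^1$ near $(0,0)\in\CC\times\RR$, and let $m\ge1$. Assume that $H(0,0)\succeq0$, that its kernel is spanned by a vector $w\ne0$, and that
\[
w^*H(z,0)w=O(|z|^m),\qquad H(z,0)w=O(|z|^{m/2}),\qquad w^*\partial_tH(0,0)w>0.
\]
Then there is $\kappa>0$ such that $H(z,t)\succ0$ whenever $0<t\le\kappa$ and $|z|^m\le\kappa t$.
\end{lemma}

\begin{proof}
There are $c,C>0$ such that, near the origin and for $t\ge0$,
\[
w^*Hw\ge ct-C|z|^m,\qquad \|Hw\|^2\le C(t^2+|z|^m),
\]
and $y^*Hy\ge c\|y\|^2$ for all $y\perp w$. In the stated range of $(z,t)$, and for $y\perp w$, it follows that
\[
(w+y)^*H(w+y)\ge w^*Hw-\|Hw\|^2/c\ge(c-C\kappa-2C\kappa/c)\,t.
\]
This is positive if $\kappa$ is small.
\end{proof}

\section{Sharp stability of set-valued maps}\label{sec:stab}

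As in \cite{LLLP}, H\"older continuity at a point refers to all pairs of nearby points.

\begin{definition}
Let $\mathcal S$ be a set-valued map whose values are nonempty compact subsets of $\CC$. It is \emph{H\"older continuous of degree $\alpha$} at $\tilde u$ if
\[
\dist_H(\mathcal S(u),\mathcal S(u'))\le c\|u-u'\|^\alpha
\]
for some $c>0$ and all $u,u'$ in a neighborhood of $\tilde u$. It has \emph{exponent $\alpha$} at $\tilde u$ if this holds for $\alpha$ and for no larger number.
\end{definition}

\subsection{The exponent of the spectrum set-valued map}

The following statement is classical in substance. We include it for comparison and claim no novelty for it.

\begin{proposition}\label{prop:spec}
Let $\mu$ be the largest multiplicity of a root of $\det P$, where $P\in\MM$. Then $\sigma\colon\MM\rightrightarrows\CC$ has exponent $1/\mu$ at $P$.
\end{proposition}

\begin{proof}
Let $Q,Q'$ be near $P$ and $\lambda\in\sigma(Q')$. All but at most $\mu$ roots of $\det Q$ stay a fixed distance away from $\lambda$. Hence
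\[
\dist(\lambda,\sigma(Q))^\mu\le C|\det Q(\lambda)-\det Q'(\lambda)|\le C'\|Q-Q'\|.
\]

Conversely, let $\lambda_0$ have multiplicity $\mu$. In the Jordan form of the companion matrix of $P$, link the blocks belonging to $\lambda_0$ by small superdiagonal entries. This yields a nearby matrix $T$ with the same characteristic polynomial and a single Jordan block at $\lambda_0$. Let $X:=(I,0,\dots,0)$, and let $V$ have block rows $X,XT,\dots,XT^{d-1}$. Then $V$ is close to the identity, and $VTV^{-1}$ is the companion matrix of some $Q\in\MM$, as close to $P$ as we wish.

The matrix $Q(\lambda_0)$ has rank $n-1$. So there is a constant matrix $F$ with $|\det(Q(\lambda_0)+tF)|\ge ct$ for small $t>0$. Exactly $\mu$ eigenvalues of $Q+tF$ tend to $\lambda_0$ as $t\to0$. One of them must be at distance at least $c't^{1/\mu}$ from $\lambda_0$, and hence from $\sigma(Q)$.
\end{proof}

\subsection{The exponent of the $\epsilon$-pseudospectrum set-valued map}

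Let $P_u$ be a semialgebraic family. The map $(u,\epsilon)\mapsto\Lambda_\epsilon(u)$ is semialgebraic, and it is continuous for the Hausdorff distance on $\CC^p\times[0,\infty)$ by \cite[Theorem 3.7]{LLLP}. For $\epsilon>0$ its \emph{Lipschitz modulus} is
\[
L(u,\epsilon):=\limsup\frac{\dist_H(\Lambda_{\epsilon'}(u'),\Lambda_{\epsilon''}(u''))}{\|u'-u''\|+|\epsilon'-\epsilon''|},
\]
where the distinct pairs $(u',\epsilon')$ and $(u'',\epsilon'')$ tend to $(u,\epsilon)$.

\begin{theorem}\label{thm:lip}
For every semialgebraic family there is an integer $N_0$ such that the following statements hold for every $u\in\CC^p$.
\begin{enumerate}
\item[(i)] We have $L(u,\epsilon)<\infty$ for all $\epsilon>0$ with at most $N_0$ exceptions.
\item[(ii)] Put $h(\epsilon):=\dist_H(\Lambda_\epsilon(u),\sigma(P_u))$. If $h$ vanishes near $0$, then $L(u,\epsilon)=0$ for small $\epsilon>0$. Otherwise $h(\epsilon)=(a+o(1))\epsilon^\gamma$ for some $a,\gamma>0$, and
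\[
L(u,\epsilon)=(a\gamma+o(1))\,\epsilon^{\gamma-1}\quad\text{as }\epsilon\to0.
\]
\end{enumerate}
\end{theorem}

We follow a curve of worst points, as in the talweg argument of \cite{DD}, and use Whitney's condition as in the projection formula of \cite{BDLS}.

The function $\rho(\lambda,u,\epsilon):=\dist(\lambda,\Lambda_\epsilon(u))$ is continuous and semialgebraic on $X:=\CC\times\CC^p\times(0,\infty)$. Let $\Omega\subset X$ be an open dense semialgebraic set on which it is $C^1$. The triangle inequality gives $\Lambda_\epsilon(u)\subset\Lambda_{\epsilon+\|w\|}(u\pm w)$ for $w\in\CC^p$. Hence, on $\Omega$,
\begin{equation}\label{eq:grad}
|\partial_u\rho\cdot w|\le|\partial_\epsilon\rho|\,\|w\|,\qquad |\nabla_\lambda\rho|\le1.
\end{equation}
For $\xi\in X$ let $\ell(\xi)\in[0,\infty]$ be the upper limit of $|\partial_\epsilon\rho(\xi')|$ as $\xi'\in\Omega$ tends to $\xi$. The function $\ell$ is semialgebraic and upper semicontinuous. Fix $u$. By Proposition~\ref{prop:sa}(iii), there is a semialgebraic function $\epsilon\mapsto\lambda(\epsilon)\in\Lambda_\epsilon(u)$ such that $\lambda(\epsilon)$ maximizes $\ell(\cdot,u,\epsilon)$ on $\Lambda_\epsilon(u)$. Put $\xi(\epsilon):=(\lambda(\epsilon),u,\epsilon)$.

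\begin{claim}\label{cl:1}
For every $\epsilon>0$ we have $L(u,\epsilon)\le\ell(\xi(\epsilon))$.
\end{claim}

\begin{proof}
Let $\ell(\xi(\epsilon))<M<\infty$. By compactness, there are an open set $V\supset\Lambda_\epsilon(u)$ and a convex open neighborhood $U$ of $(u,\epsilon)$ such that $|\partial_\epsilon\rho|\le M$ on $(V\times U)\cap\Omega$. By continuity, we may assume that $\Lambda_{\epsilon'}(u')\subset V$ for $(u',\epsilon')\in U$.

Consider a segment in $V\times U$ on which $\lambda$ is constant. By Fubini's theorem, almost every small translate of it meets $X\setminus\Omega$ in a set of length zero. Being semialgebraic, that set is finite. Integrating \eqref{eq:grad} along these translates and passing to the limit, we obtain
\[
|\rho(\lambda,u',\epsilon')-\rho(\lambda,u'',\epsilon'')|\le M(\|u'-u''\|+|\epsilon'-\epsilon''|)
\]
on $V\times U$. It remains to let $\lambda$ run over $\Lambda_{\epsilon'}(u')\cup\Lambda_{\epsilon''}(u'')$.
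\end{proof}

\begin{claim}\label{cl:2}
For all but finitely many $\epsilon>0$, the derivative $\lambda'(\epsilon)$ exists and $\ell(\xi(\epsilon))\le|\lambda'(\epsilon)|$.
\end{claim}

\begin{proof}
The curve $Y:=\{(\xi(\epsilon),0)\mid\epsilon>0\}$ lies in the graph $\Gamma$ of $\rho$. Stratify $\Gamma$ as in Proposition~\ref{prop:sa}(iv). With finitely many exceptions, the function $\lambda(\cdot)$ is $C^1$ near $\epsilon$ and $(\xi(\epsilon),0)$ belongs to a one-dimensional stratum contained in $Y$. The vector $(\lambda'(\epsilon),0,1,0)$ is then tangent to this stratum.

Choose $\xi_i\in\Omega$ with $\xi_i\to\xi(\epsilon)$ and $|\partial_\epsilon\rho(\xi_i)|\to\ell(\xi(\epsilon))$. Strata of dimension less than $\dim X$ project to nowhere dense subsets of $X$. After moving the $\xi_i$ slightly and taking a subsequence, we may therefore assume that the points $(\xi_i,\rho(\xi_i))$ lie in one stratum of dimension $\dim X$, and that its tangent spaces at these points converge. These spaces are the graphs of the differentials $d\rho(\xi_i)$, and by condition (a) their limit contains $(\lambda'(\epsilon),0,1,0)$. Thus
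\[
\nabla_\lambda\rho(\xi_i)\cdot\lambda'(\epsilon)+\partial_\epsilon\rho(\xi_i)=o\big(1+\|d\rho(\xi_i)\|\big)=o\big(1+|\partial_\epsilon\rho(\xi_i)|\big),
\]
where we used \eqref{eq:grad}. So $(1-o(1))|\partial_\epsilon\rho(\xi_i)|\le|\lambda'(\epsilon)|+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
By the two claims, $L(u,\epsilon)\le|\lambda'(\epsilon)|$ for all but finitely many $\epsilon$. The semialgebraic map $u\mapsto\{\epsilon>0\mid L(u,\epsilon)=\infty\}$ therefore has finite values, and (i) follows from Proposition~\ref{prop:sa}(iii).

As $\epsilon\to0$, the point $\lambda(\epsilon)$ converges to some $\lambda_0\in\sigma(P_u)$. Since $\sigma(P_u)$ is finite, $|\lambda(\epsilon)-\lambda_0|\le h(\epsilon)$ for small $\epsilon$. If $h$ vanishes near $0$, so does $\lambda'$, and we are done. Otherwise let $a\epsilon^\gamma$ be the leading term of the Puiseux series of $h$. The series of $\lambda(\epsilon)-\lambda_0$ then consists of a term $a'\epsilon^\gamma$ with $0\le|a'|\le a$ and of terms of higher order. Differentiating it gives $L(u,\epsilon)\le(a\gamma+o(1))\epsilon^{\gamma-1}$. On the other hand, the triangle inequality for $\dist_H$ gives $L(u,\epsilon)\ge h'(\epsilon)=(a\gamma+o(1))\epsilon^{\gamma-1}$.
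\end{proof}

\begin{remark}
At an exceptional radius any rational exponent $\alpha\in(0,1)$ can occur. Take $n=d=p=1$ and $P_u(\lambda)=\lambda-\max\{|u|-1,0\}^\alpha$. Then $\Lambda_1(u)=[0,|u|^\alpha]$ for $|u|\le1$.
\end{remark}

We now determine the exponent at all radii for the structure studied in \cite{HK,TH}:
\begin{equation}\label{eq:lin}
P_u(\lambda):=P(\lambda)+BuE(\lambda),\qquad u\in\CC^{k\times l}.
\end{equation}
Here $P\in\MM$, $B\in\CC^{n\times k}$, $E$ is an $l\times n$ matrix polynomial of degree less than $d$, and $u$ is measured in the spectral norm. The rational matrix functions $G_u:=EP_u^{-1}B$ satisfy
\begin{equation}\label{eq:feedback}
\det P_{u+w}=\det P_u\cdot\det(I+wG_u),\qquad G_{u+w}=G_u(I+wG_u)^{-1}.
\end{equation}
The first identity gives the known formula
\begin{equation}\label{eq:svs}
\Lambda_\epsilon(u)=\sigma(P_u)\cup\{\lambda\notin\sigma(P_u)\mid\epsilon\|G_u(\lambda)\|\ge1\}.
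\end{equation}
If $G_0\equiv0$, the pseudospectrum is constant. So we assume $G_0\not\equiv0$, and then $G_u\not\equiv0$ for all $u$.

\begin{definition}
For $\epsilon>0$, let $\nu(u,\epsilon)$ be the largest integer $m$ for which there are unit vectors $x,y$ and a point $\lambda_0$, not a pole of $G_u$, such that the Taylor coefficients $S_j$ of $\epsilon G_u$ at $\lambda_0$ satisfy
\begin{equation}\label{eq:nu}
\begin{gathered}
\|S_0\|=y^*S_0x=1,\qquad y^*S_jx=0\quad\text{for }1\le j<m,\\
S_jx=0\ \text{ and }\ y^*S_j=0\quad\text{for }1\le j<m/2.
\end{gathered}
\end{equation}
\end{definition}

The function $G_u$ vanishes at infinity, so it has a pole and its norm takes every positive value. Thus $\nu(u,\epsilon)\ge1$. Also $\nu(u,\epsilon)\le nd$, because $(\epsilon y^*G_ux-1)\det P_u$ is a polynomial of degree $nd$.

\begin{theorem}\label{thm:linear}
Consider the family \eqref{eq:lin} with $G_0\not\equiv0$. For every $\tilde u$ and every $\tilde\epsilon>0$, the map $u\mapsto\Lambda_{\tilde\epsilon}(u)$ has exponent $1/\nu(\tilde u,\tilde\epsilon)$ at $\tilde u$. The map $(u,\epsilon)\mapsto\Lambda_\epsilon(u)$ has the same exponent at $(\tilde u,\tilde\epsilon)$.
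\end{theorem}

\begin{proof}
Replacing $P$ by $P_{\tilde u}$ and $B$ by $\tilde\epsilon B$, we may assume that $\tilde u=0$ and $\tilde\epsilon=1$. Write $G:=G_0$ and $\nu:=\nu(0,1)$. For an $l\times k$ matrix $S$ put
\[
\Psi(S):=\begin{pmatrix}I&0\\-2S&I\end{pmatrix}.
\]
Then $\re\Psi(S)\succ0$ if and only if $\|S\|<1$.

\emph{Upper bound.} Suppose that the second map is not H\"older continuous of degree $1/\nu$ at $(0,1)$. Then there are pairs $(u_i,\epsilon_i)$ and $(u_i',\epsilon_i')$ tending to $(0,1)$, and points $\lambda_i\in\Lambda_{\epsilon_i'}(u_i')$, such that
\[
r_i:=\dist(\lambda_i,\Lambda_{\epsilon_i}(u_i))>0,\qquad \eta_i:=\|u_i-u_i'\|+|\epsilon_i-\epsilon_i'|=o(r_i^\nu).
\]
The sequences $\lambda_i$ and $r_i$ are bounded. By \eqref{eq:svs}, the function $S^{(i)}:=\epsilon_iG_{u_i}$ is holomorphic and has norm less than $1$ on $\DD(\lambda_i,r_i)$. Since $\lambda_i\in\Lambda_{\epsilon_i+\eta_i}(u_i)$, for large $i$ there are unit vectors $x_i,y_i$ with
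\[
y_i^*S^{(i)}(\lambda_i)x_i=\|S^{(i)}(\lambda_i)\|\ge1-2\eta_i.
\]
Apply Lemma~\ref{lem:car} to $\Psi(S^{(i)})$ on this disc. Here $\|H\|\le2$, and the column vector $w=(x_i,y_i)$ satisfies $w^*Hw\le4\eta_i$. Thus, for $j\ge1$, the Taylor coefficients at $\lambda_i$ obey
\[
|y_i^*S^{(i)}_jx_i|\le C\eta_ir_i^{-j},\qquad \|S^{(i)}_jx_i\|+\|y_i^*S^{(i)}_j\|\le C\eta_i^{1/2}r_i^{-j}.
\]
The first bound tends to $0$ for $j\le\nu$, and the second for $j\le\nu/2$.

Pass to a subsequence along which $(\lambda_i,x_i,y_i)\to(\lambda_0,x,y)$. The identity $G=G_{u_i}(I-u_iG_{u_i})^{-1}$ shows that $G(\lambda_i)$ is bounded, so $\lambda_0$ is not a pole of $G$. By \eqref{eq:feedback}, $S^{(i)}\to G$ uniformly near $\lambda_0$. Hence \eqref{eq:nu} holds with $m=\nu+1$, a contradiction.

\emph{Lower bound.} Take $\lambda_0,x,y$ as in \eqref{eq:nu} with $m=\nu$, and write $z:=\lambda-\lambda_0$. Then $S_0x=y$ and $y^*S_0=x^*$, so
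\begin{equation}\label{eq:flatG}
Gx=y+O(|z|^{\nu/2}),\quad y^*G=x^*+O(|z|^{\nu/2}),\quad y^*Gx=1+O(|z|^\nu).
\end{equation}
Fix a small $s>0$ and put $u_t:=s(S_0^*-xy^*)+txy^*$. By \eqref{eq:feedback}, $G_{u_0}(\lambda_0)$ is obtained from $S_0$ by keeping the singular value $1$ attached to $(x,y)$ and replacing every other singular value $\varsigma$ by $\varsigma/(1+s\varsigma^2)<1$. Moreover,
\[
G-G_{u_0}=GZG,\qquad Z:=(I+u_0G)^{-1}u_0=u_0(I+Gu_0)^{-1}.
\]
Since $u_0y=0$ and $x^*u_0=0$, we have $Zy=0$ and $x^*Z=0$. It follows that $G_{u_0}$ also satisfies \eqref{eq:flatG}. Finally, $\partial_tG_{u_t}(\lambda_0)=-yx^*$ at $t=0$.

Therefore Lemma~\ref{lem:pos} applies to $H(z,t):=\re\Psi(G_{u_t}(\lambda_0+z))$ and $w=(x,y)$. For small $t>0$ it gives $\|G_{u_t}\|<1$ on $\DD(\lambda_0,r)$, where $r:=(\kappa t)^{1/\nu}$. By the first identity in \eqref{eq:feedback}, for small $t$ the polynomial $P_{u_t}$ has no eigenvalue in this disc except possibly $\lambda_0$. So the point $\lambda_1:=\lambda_0+r/2$ is at distance at least $r/2$ from $\Lambda_1(u_t)$.

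On the other hand, \eqref{eq:flatG} for $G_{u_0}$ gives $\|G_{u_0}(\lambda_1)\|\ge1-O(t)$. Hence $\lambda_1\in\Lambda_{1+O(t)}(u_0)$, and so $\lambda_1\in\Lambda_1(u')$ for some $u'$ with $\|u'-u_0\|=O(t)$. Thus
\[
\|u'-u_t\|=O(t),\qquad \dist_H(\Lambda_1(u'),\Lambda_1(u_t))\ge\tfrac12(\kappa t)^{1/\nu}.
\]
As $s$ can be arbitrarily small, no degree larger than $1/\nu$ is possible for the first map, and hence none for the second.
\end{proof}

\begin{corollary}\label{cor:half}
Let $P_u(\lambda)=P(\lambda)+\sum_{j<d}U_j\lambda^j$, where the block row $u=(U_0,\dots,U_{d-1})\in\CC^{n\times nd}$ carries the spectral norm. For every $\epsilon>0$, the map $\Lambda_\epsilon$ has exponent $1$ or $1/2$ at every point. The value $1/2$ occurs whenever $nd\ge2$.
\end{corollary}

\begin{proof}
Here $B=I$, and the blocks of $G_u$ are $\lambda^jP_u^{-1}$ for $0\le j<d$. Suppose that \eqref{eq:nu} holds with $m=3$. Then $P_u(\lambda_0)$ is invertible and $S_1x=0$, so $f:=P_u^{-1}x$ satisfies $f'(\lambda_0)=0$. If $d=1$, this contradicts $f'=-P_u^{-2}x$. If $d\ge2$, we also have $(\lambda f)'(\lambda_0)=0$, whence $f(\lambda_0)=0$, which is impossible. Thus $\nu\le2$.

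For the last assertion take $u=0$, $\epsilon=1$ and $\lambda_0=0$. If $d\ge2$, then \eqref{eq:nu} holds with $m=2$ for $P=(\lambda^d+1)I$ and any unit vector $x$. If $d=1$, it holds for $P=\lambda I-\operatorname{diag}(1,-1,\dots,-1)$ and $x=(e_1+e_2)/\sqrt2$. In both cases $y=S_0x$.
\end{proof}

\subsection{The exponent of the numerical range set-valued map}

\begin{definition}\label{def:contact}
Let $P\in\MM$ and write $P(\lambda)=\sum_jT_j(\lambda-\lambda_0)^j$. We say that $P$ has a \emph{contact of order $m\ge1$} at $\lambda_0$ if there are a unit vector $x$, a vector $v\perp x$ (possibly zero), and complex numbers $\omega,b_j$ with $|\omega|=1$, such that
\begin{enumerate}
\item[(C1)] $\re(\omega T_0)\succeq0$;
\item[(C2)] $x^*T_jx=0$ for $0\le j<m$;
\item[(C3)] $T_jx=b_jv$ and $x^*T_j=-b_jv^*$ for $0\le j<m/2$.
\end{enumerate}
Let $\Sigma_m$ be the set of all $P\in\MM$ having a contact of order $m$ at some point. The \emph{contact order} of $P$ is
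\[
\tau(P):=\max\{m\mid P\in\Sigma_m\}.
\]
\end{definition}

Conditions (C1) and (C2) force $\re(\omega T_0)x=0$. This gives (C3) for $j=0$, with $v=\omega T_0x$ and $b_0=\bar\omega$. So (C3) is a restriction only when $m\ge3$. In particular, $\tau(P)\ge2$ means that some $x^*P(\lambda)x$ has a multiple root $\lambda_0$ such that $0$ lies on the boundary of the numerical range of the matrix $P(\lambda_0)$.

\begin{lemma}\label{lem:closed}
The sets $\Sigma_m$ are closed and semialgebraic, and
\[
\MM=\Sigma_1\supset\Sigma_2\supset\cdots\supset\Sigma_d\ni I\lambda^d,\qquad \Sigma_{d+1}=\emptyset.
\]
\end{lemma}

\begin{proof}
Semialgebraicity follows from Proposition~\ref{prop:sa}(i). In Definition~\ref{def:contact} we may assume that either $\|v\|=1$, or $v=0$ and all $b_j=0$. Then $|b_j|\le\|T_j\|$. Since also $\lambda_0\in W(P)$, all the data stay bounded along a convergent sequence in $\Sigma_m$. Passing to a subsequence shows that $\Sigma_m$ is closed.

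By the Toeplitz--Hausdorff theorem, for every $\lambda\notin W(P)$ there is a unimodular $\omega$ with $\re(\omega P(\lambda))\succ0$. Taking a limit, we get (C1) at every $\lambda_0\in\partial W(P)$; this observation is due to \cite{MP}. Hence $\Sigma_1=\MM$. The remaining assertions are clear, as $T_d=I$.
\end{proof}

On a disc which avoids the numerical range, the factor $\omega$ can be replaced by a holomorphic function. Scalar factors of this kind are familiar from factorization theory (compare \cite{Markus}); we give a direct proof.

\begin{lemma}\label{lem:mult}
Let $Q\in\MM$, and suppose that the closure of $\DD(\lambda_1,r)$ does not meet $W(Q)$. Then there is a holomorphic function $g$ without zeros on $\DD(\lambda_1,r)$ such that $|g(\lambda_1)|=1$ and $\re(gQ)\succ0$ on this disc.
\end{lemma}

\begin{proof}
Put $q:=e_1^*Qe_1$. For $\lambda$ in the closed disc, the numerical range of the matrix $Q(\lambda)/q(\lambda)$ is convex, contains $1$ and omits $0$. So it avoids $(-\infty,0]$. For a unit vector $x$, let $h_x(\lambda)$ be the principal argument of $x^*Q(\lambda)x/q(\lambda)$. It is continuous in $(x,\lambda)$ and harmonic in $\lambda$.

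For fixed $\lambda$, the numbers $h_x(\lambda)$ fill an interval $[h^-(\lambda),h^+(\lambda)]$ whose endpoints are continuous in $\lambda$. Its length is less than $\pi$, since otherwise the numerical range would contain two points on opposite rays, and hence $0$. Let $h$ be the harmonic function on the disc with boundary values $(h^++h^-)/2$. Then $|h_x-h|<\pi/2$ on the circle, and so on the disc by the maximum principle. Choose a holomorphic $f$ with $\im f=h$, and let $g$ be the positive multiple of $e^{-f}/q$ with $|g(\lambda_1)|=1$.
\end{proof}

The next lemma is the main step. If a point is far from $W(Q)$ although a small perturbation brings it into the numerical range, then $Q$ is close to a polynomial with a contact of high order.

\begin{lemma}\label{lem:key}
Let $R>0$ and $1\le m<d$. There is a constant $C$, depending only on $d$ and $R$, such that
\[
\dist(Q,\Sigma_{m+1})^2\,\dist(\lambda_1,W(Q))^m\le C\,|x^*Q(\lambda_1)x|
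\]
for all $Q\in\MM_R$, all $|\lambda_1|\le1+R$ and all unit vectors $x$.
\end{lemma}

\begin{proof}
Below, $C$ denotes various constants depending only on $d$ and $R$. We may assume that $\lambda_1\notin W(Q)$. Put
\[
r:=\tfrac12\dist(\lambda_1,W(Q))\le1+R,\qquad \eta:=|x^*Q(\lambda_1)x|>0.
\]
Since $I\lambda^d\in\Sigma_{m+1}$, we have $\dist(Q,\Sigma_{m+1})\le R$. So we may also assume that $\eta\le r^m$.

Take $g$ from Lemma~\ref{lem:mult} and put
\[
\Phi:=gQ,\qquad H:=\re\Phi(\lambda_1),\qquad \Delta:=\Phi-\Phi(\lambda_1),\qquad b:=1/g.
\]
Then $H\succ0$, $\|H\|\le C$ and $x^*Hx\le\eta$. Hence $\|Hx\|\le C\sqrt\eta$. Let $\DD'$ be the closed disc with center $\lambda_1$ and radius $r/2$. By Lemma~\ref{lem:car},
\begin{equation}\label{eq:k1}
|x^*\Phi x|\le3\eta,\qquad \|\Delta x\|+\|x^*\Delta\|\le C\sqrt\eta\qquad\text{on }\DD'.
\end{equation}
The roots of the monic polynomial $x^*Qx$ belong to $W(Q)$, so they are at distance at least $2r$ from $\lambda_1$. Factoring it gives
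\begin{equation}\label{eq:k2}
|x^*Qx|\le2^d\eta\qquad\text{on }\DD'.
\end{equation}
The function $1/(x^*\Phi x)$ has positive real part, and its modulus at $\lambda_1$ is $1/\eta$. By Lemma~\ref{lem:car}, its modulus is at most $3/\eta$ on $\DD'$. Since $b=x^*Qx/(x^*\Phi x)$, we conclude that $|b|\le3\cdot2^d$ on $\DD'$.

Now put $\Pi:=I-xx^*$, $v:=\Pi\Phi(\lambda_1)x$ and $K:=vx^*-xv^*$. A direct computation gives
\[
\Phi-\Pi\Phi\Pi-K=(x^*\Phi x)xx^*+\Pi\Delta xx^*+xx^*(\Delta+2H)\Pi.
\]
By \eqref{eq:k1}, the right-hand side has norm at most $C\sqrt\eta$ on $\DD'$. Multiplying by $b$, we get
\begin{equation}\label{eq:k3}
\|Q-\Pi Q\Pi-bK\|\le C\sqrt\eta\qquad\text{on }\DD'.
\end{equation}
Let $T_j$ and $b_j$ be the Taylor coefficients of $Q$ and $b$ at $\lambda_1$. Cauchy's estimates, applied to \eqref{eq:k2} and \eqref{eq:k3}, show that for $0\le j\le d$,
\begin{equation}\label{eq:k4}
|x^*T_jx|\le C\eta\,r^{-j},\qquad \|T_j-\Pi T_j\Pi-b_jK\|\le C\sqrt\eta\,r^{-j}.
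\end{equation}
Define $\widetilde Q(\lambda):=\sum_j\widetilde T_j(\lambda-\lambda_1)^j$, where
\[
\widetilde T_j:=\begin{cases}
\Pi T_j\Pi+b_jK&\text{if }0\le j\le m/2,\\
T_j-(x^*T_jx)xx^*&\text{if }m/2<j\le m,\\
T_j&\text{if }m<j\le d.
\end{cases}
\]
This polynomial is monic because $m<d$. With $\omega:=g(\lambda_1)=1/b_0$ we have $\re(\omega\widetilde T_0)=\Pi H\Pi\succeq0$, since $K$ is skew-Hermitian. Moreover, $Kx=v$ and $x^*K=-v^*$, so (C2) and (C3) hold with $m+1$ in place of $m$. Thus $\widetilde Q\in\Sigma_{m+1}$. Finally, \eqref{eq:k4} and the bounds $r,|\lambda_1|\le1+R$ and $\eta\le r^m$ give
\[
\|\widetilde Q-Q\|\le C(\eta/r^m)^{1/2},
\]
which proves the lemma.
\end{proof}

We deduce a bound in terms of the distance to a more degenerate problem, in the spirit of \cite{Demmel}.

\begin{theorem}\label{thm:global}
Let $R>0$ and $1\le m<d$. There is a constant $C$, depending on $d$ and $R$ but not on $n$, such that for all $P,Q\in\MM_R$ with $P\notin\Sigma_{m+1}$,
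\[
\dist_H(W(P),W(Q))\le C\left(\frac{\|P-Q\|}{\dist(P,\Sigma_{m+1})^2}\right)^{1/m}.
\]
\end{theorem}

\begin{proof}
Let $\delta_P$ and $\delta_Q$ be the distances from $P$ and $Q$ to $\Sigma_{m+1}$. If $\lambda_1\in W(Q)$, choose a unit vector $x$ with $x^*Q(\lambda_1)x=0$. Then $|x^*P(\lambda_1)x|\le C\|P-Q\|$, and Lemma~\ref{lem:key} gives
\[
\delta_P^2\dist(\lambda_1,W(P))^m\le C\|P-Q\|.
\]
In the same way, $\delta_Q^2\dist(\lambda_1,W(Q))^m\le C\|P-Q\|$ for $\lambda_1\in W(P)$. Here $\delta_Q$ can be replaced by $\delta_P$ after enlarging $C$, because $\delta_P^2\le2\delta_Q^2+4R\|P-Q\|$ and $\dist(\lambda_1,W(Q))\le2+2R$.
\end{proof}

\begin{theorem}\label{thm:W}
At every $P\in\MM$, the numerical range set-valued map
\[
W\colon\MM\rightrightarrows\CC,\qquad Q\mapsto W(Q),
\]
has exponent $1/\tau(P)$.
\end{theorem}

\begin{proof}
Put $m:=\tau(P)$.

\emph{Upper bound.} If $m<d$, the distance to the closed set $\Sigma_{m+1}$ is bounded away from zero near $P$, and Theorem~\ref{thm:global} applies. If $m=d$, we argue as in \cite[Theorem 3.12]{LLLP}. Let $Q,Q'$ be near $P$, and let $x^*Q'(\lambda)x=0$ with $\|x\|=1$. Factoring $x^*Qx$ gives
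\[
\dist(\lambda,W(Q))^d\le|x^*Q(\lambda)x|\le C\|Q-Q'\|.
\]

\emph{Lower bound.} Take a contact of order $m$, with data $\lambda_0,x,v,\omega,b_j$. If $v=0$, we take all $b_j=0$. The matrix $H_0:=\re(\omega T_0)$ annihilates $x$, while (C3) gives $H_0x=i\im(\omega b_0)v$. So $\omega b_0$ is real. Changing the signs of $v$ and of all $b_j$ if necessary, we may assume that $\omega b_0\ge0$. For real $s,t$ put
\begin{equation}\label{eq:Pst}
P^{s,t}:=P+s\bar\omega\,(vx^*-xv^*+I-xx^*)+t\bar\omega I.
\end{equation}
Fix $s>0$. Put $a:=\omega b_0+s>0$, $b(z):=s\bar\omega+\sum_{j<m/2}b_jz^j$, and
\[
\Phi(z,t):=\frac{a}{b(z)}\,P^{s,t}(\lambda_0+z),\qquad H(z,t):=\re\Phi(z,t).
\]
Since $a/b(0)=\omega$, we have $H(0,t)=H_0+s(I-xx^*)+tI$. So $H(0,0)\succeq0$ has kernel $\CC x$, and $\partial_tH(0,0)=I$. By (C2) and (C3),
\begin{gather*}
x^*\Phi(z,0)x=O(|z|^m),\\
\Phi(z,0)x=av+O(|z|^{m/2}),\qquad x^*\Phi(z,0)=-av^*+O(|z|^{m/2}).
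\end{gather*}
As $a$ is real, the last two relations give $H(z,0)x=O(|z|^{m/2})$.

By Lemma~\ref{lem:pos}, there is $\kappa=\kappa(s)>0$ such that $H(z,t)\succ0$ for $0<t\le\kappa$ and $|z|^m\le\kappa t$. For these values, $\lambda_0+z\notin W(P^{s,t})$. But $\lambda_0\in W(P^{s,0})$. Therefore
\begin{equation}\label{eq:lower}
\dist_H(W(P^{s,0}),W(P^{s,t}))\ge(\kappa t)^{1/m}\qquad\text{for }0<t\le\kappa.
\end{equation}
Since $P^{s,0}\to P$ as $s\to0$, no degree larger than $1/m$ is possible at $P$.
\end{proof}

\begin{corollary}\label{cor:family}
If a map $\CC^p\to\MM$, $u\mapsto P_u$, is H\"older continuous of degree $\beta$ near $\tilde u$, then $u\mapsto W(P_u)$ is H\"older continuous of degree $\beta/\tau(P_{\tilde u})$ at $\tilde u$.

Conversely, let $P\in\MM$ and let $\beta\in(0,1]$ be rational. There is a semialgebraic family with $p=1$ and $P_0=P$, H\"older continuous of degree $\beta$ near $0$, for which $u\mapsto W(P_u)$ has exponent $\beta/\tau(P)$ at $0$.
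\end{corollary}

\begin{proof}
The first assertion follows from Theorem~\ref{thm:W}. For the second, take $s=\re u$ and $t=|\im u|^\beta$ in \eqref{eq:Pst}, and use \eqref{eq:lower}.
\end{proof}

\begin{example}\label{ex:hole}
Let $d\ge2$, $u\in\CC$ and
\[
P_u(\lambda):=(\lambda^d+u)I+\lambda J,\qquad J:=\begin{pmatrix}0&2\\0&0\end{pmatrix}.
\]

(i) The polynomial $x^*P_0(\lambda)x=\lambda(\lambda^{d-1}+x^*Jx)$ has a multiple root only if the unit vector $x$ is a multiple of $e_1$ or $e_2$. That root is $0$, and there (C1) and (C2) hold with $m=d$. However, (C3) for $j=1$ would give $\|Jx\|=\|x^*J\|$, which is false. Hence $\tau(P_0)=2$, and $W\colon\MM\rightrightarrows\CC$ has exponent $1/2$ at $P_0$ for every $d$. So condition (C3) cannot be omitted.

(ii) The numerical range of $J$ is the closed unit disc, so
\[
W(P_u)=\{\lambda\in\CC\mid|\lambda^d+u|\le|\lambda|\}.
\]
Thus $\partial W(P_0)$ is the unit circle. For $u\ne0$, the set $W(P_u)$ contains the roots of $\lambda^d+u$ but not $0$. Its boundary therefore has a point of modulus at most $|u|^{1/d}$. Consequently, $u\mapsto\partial W(P_u)$ is discontinuous at $0$.
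\end{example}

\section{Genericity of the exponents of the numerical range}\label{sec:gen}

By Theorem~\ref{thm:W}, $\Sigma_m$ is the set of points at which the exponent of $W$ is at most $1/m$. We now measure its size.

\begin{theorem}\label{thm:codim}
Let $n\ge2$ and $2\le m\le d$. The real codimension of $\Sigma_m$ in $\MM$ is
\[
c_m:=2m-3+(4n-6)\big(\lceil m/2\rceil-1\big).
\]
In particular, $W$ fails to be Lipschitz continuous on a set of codimension $1$. If $d\ge3$, it fails to be H\"older continuous of degree $1/2$ on a set of codimension $4n-3$.
\end{theorem}

\begin{proof}
Let $\mathcal I$ be the set of tuples $(\lambda_0,\omega,xx^*,P)$, with $|\omega|=\|x\|=1$, such that the Taylor coefficients $T_j$ of $P\in\MM$ at $\lambda_0$ satisfy the following conditions:
\begin{enumerate}
\item[(a)] $\re(\omega T_0)x=0$ and $x^*T_0x=0$;
\item[(b)] $\re(\omega T_0)$ is positive definite on $x^\perp$, and $v_0:=\omega T_0x\ne0$;
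\item[(c)] $(T_jx,\,x^*T_j)\in\CC\cdot(v_0,-v_0^*)$ for $1\le j<m/2$;
\item[(d)] $x^*T_jx=0$ for $m/2\le j<m$.
\end{enumerate}
These conditions depend on $x$ only through $xx^*$.

The triples $(\lambda_0,\omega,xx^*)$ form a manifold of dimension $2n+1$, and for fixed $\lambda_0$ the matrices $T_0,\dots,T_{d-1}$ are coordinates on $\MM$. Write them in an orthonormal basis starting with $x$. Condition (a) says that the corner entry of $T_0$ vanishes and that its first column determines its first row. It defines a real linear subspace of codimension $2n$. Condition (b) is open. Given $T_0$, each condition in (c) confines the $2n-1$ entries of the first row and column of $T_j$ to a complex line, so it has codimension $4n-4$. Each condition in (d) has codimension $2$. These subspaces depend smoothly on the preceding data. Hence $\mathcal I$ is a semialgebraic manifold, and
\begin{align*}
\dim\mathcal I&=\dim\MM+(2n+1)-2n-2(m-1)-(4n-6)\big(\lceil m/2\rceil-1\big)\\
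&=\dim\MM-c_m.
\end{align*}

Let $\pi\colon\mathcal I\to\MM$ be the projection. Clearly $\pi(\mathcal I)\subset\Sigma_m$. Conversely, let $P\in\Sigma_m$, with data normalized so that $\omega b_0\ge0$ as in the proof of Theorem~\ref{thm:W}. Since $n\ge2$, we may assume that $v\ne0$: if $v=0$, take all $b_j=0$ and replace $v$ by any nonzero vector orthogonal to $x$. Then the polynomial $P^{s,0}$ in \eqref{eq:Pst} belongs to $\pi(\mathcal I)$ for every $s>0$, with $v_0=(\omega b_0+s)v$. So $\Sigma_m$ is the closure of $\pi(\mathcal I)$, and $\dim\Sigma_m\le\dim\mathcal I$ by Proposition~\ref{prop:sa}(i).

For the reverse inequality it suffices to find one point at which $\pi$ is an immersion. Take orthonormal vectors $x,v$, and let $\lambda_0=0$, $\omega=1$ and
\[
P(\lambda):=\lambda^m(\lambda+1)^{d-m}I+vx^*-xv^*+I-xx^*.
\]
Then $T_j=0$ for $1\le j<m$ and $T_m=I$, and we obtain a point of $\mathcal I$. Consider a tangent vector at this point with $\dot P=0$. Write $\dot\omega=i\theta$ with $\theta\in\RR$, and represent the variation of $xx^*$ by $\dot x=y\perp x$. Differentiating $x^*T_{m-1}x=0$ gives $m\dot\lambda_0=0$, and so $\dot T_0=0$. Differentiating the two equations in (a) now gives
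\[
i\theta v+y=0,\qquad y^*v-v^*y=0.
\]
Hence $2i\theta=0$ and $y=0$. The tangent vector is zero, as required.
\end{proof}

As a consequence, a generic shift of a family with few parameters has a large exponent at all parameters simultaneously.

\begin{corollary}
Let $n\ge2$, $2\le m\le d$ and $2p<c_m$. Let $P_u$, $u\in\CC^p$, be a semialgebraic family which is locally H\"older continuous of degree $\beta$. Then, for all $F$ in an open dense semialgebraic subset of the space of $n\times n$ matrix polynomials of degree less than $d$, the map $u\mapsto W(P_u+F)$ is H\"older continuous of degree $\beta/(m-1)$ at every $u\in\CC^p$. In particular, the degree $\beta/2$ is obtained for every $d\ge3$ when $p\le2n-2$.
\end{corollary}

\begin{proof}
The set of $F$ such that $P_u+F\in\Sigma_m$ for some $u$ is the image of $\Sigma_m\times\CC^p$ under the semialgebraic map $(Q,u)\mapsto Q-P_u$. Its closure has dimension at most $\dim\MM-c_m+2p<\dim\MM$. For $F$ outside this closure we have $\tau(P_u+F)\le m-1$ for all $u$, and Corollary~\ref{cor:family} applies.
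\end{proof}

\begin{thebibliography}{99}

\bibitem[Bochnak et al., 1998]{BCR}
Bochnak, J., Coste, M., and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer, Berlin.

\bibitem[Bolte et al., 2007]{BDLS}
Bolte, J., Daniilidis, A., Lewis, A.~S., and Shiota, M. (2007). Clarke subgradients of stratifiable functions. \emph{SIAM J. Optim.}, 18:556--572.

\bibitem[Burke et al., 2007]{BLO}
Burke, J.~V., Lewis, A.~S., and Overton, M.~L. (2007). Convexity and Lipschitz behavior of small pseudospectra. \emph{SIAM J. Matrix Anal. Appl.}, 29:586--595.

\bibitem[Cornean et al., 2018]{CGJK}
Cornean, H.~D., Garde, H., Jensen, A., and Kn\"orr, H.~K. (2018). A local directional growth estimate of the resolvent norm. Preprint.

\bibitem[Daniilidis and Drusvyatskiy, 2017]{DD}
Daniilidis, A. and Drusvyatskiy, D. (2017). Sweeping by a tame process. \emph{Ann. Inst. Fourier}, 67. arXiv:1412.8581.

\bibitem[Daniilidis and Pang, 2011]{DP}
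Daniilidis, A. and Pang, C.~H.~J. (2011). Continuity and differentiability of set-valued maps revisited in the light of tame geometry. \emph{J. London Math. Soc.}, 83:637--658. Earlier version: arXiv:0905.0373.

\bibitem[Demmel, 1987]{Demmel}
Demmel, J.~W. (1987). On condition numbers and the distance to the nearest ill-posed problem. \emph{Numer. Math.}, 51:251--289.

\bibitem[Gohberg et al., 1982]{GLR}
Gohberg, I., Lancaster, P., and Rodman, L. (1982). \emph{Matrix Polynomials}. Academic Press, New York.

\bibitem[Hinrichsen and Kelb, 1993]{HK}
Hinrichsen, D. and Kelb, B. (1993). Spectral value sets: a graphical tool for robustness analysis. \emph{Systems Control Lett.}, 21:127--136.

\bibitem[Le et al., 2026]{LLLP}
Le, C.~T., Lee, G.~M., Lim, Y., and Pham, T.~S. (2026). Perturbation of monic matrix polynomials. arXiv:2603.00036.

\bibitem[Lewis and Pang, 2008]{LP08}
Lewis, A.~S. and Pang, C.~H.~J. (2008). Variational analysis of pseudospectra. \emph{SIAM J. Optim.}, 19:1048--1072.

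\bibitem[Lewis and Pang, 2009]{LP09}
Lewis, A.~S. and Pang, C.~H.~J. (2009). Lipschitz behavior of the robust regularization. \emph{SIAM J. Control Optim.}, 48. arXiv:0810.0098.

\bibitem[Li and Rodman, 1994]{LR}
Li, C.-K. and Rodman, L. (1994). Numerical range of matrix polynomials. \emph{SIAM J. Matrix Anal. Appl.}, 15:1256--1265.

\bibitem[Markus, 1988]{Markus}
Markus, A.~S. (1988). \emph{Introduction to the Spectral Theory of Polynomial Operator Pencils}. American Mathematical Society, Providence.

\bibitem[Maroulas and Psarrakos, 1997]{MP}
Maroulas, J. and Psarrakos, P. (1997). The boundary of the numerical range of matrix polynomials. \emph{Linear Algebra Appl.}, 267:101--111.

\bibitem[Tisseur and Higham, 2001]{TH}
Tisseur, F. and Higham, N.~J. (2001). Structured pseudospectra for polynomial eigenvalue problems, with applications. \emph{SIAM J. Matrix Anal. Appl.}, 23:187--208.

\bibitem[van den Dries, 1998]{vdD}
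van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, Cambridge.

\end{thebibliography}

\end{document}
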